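# Differentially Private Identification of ARX Systems with Multi-Participants: Stabilizability, Not Stability, Is the Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which autoregressive systems with exogenous inputs and multi-participants (MP-ARX systems) can be identified under differential privacy when a change in one participant's data propagates through the unknown dynamics. We first construct one algorithm that is $\varepsilon$-differentially private for every participant, over an infinite horizon, wherever the poles lie. It uses only the system orders and a bound on the input coefficients. We then show that, with sufficiently rich inputs, its estimate converges almost surely to the true parameter whenever no uncontrollable mode is explosive. Otherwise it converges to the mirror system, in which these modes are reflected into the unit disc. At a fixed horizon $n$ the error has the optimal order $n^{-1/2}$, provided that no uncontrollable mode lies on the unit circle. Conversely, when the noise variance is unknown, no private algorithm can consistently separate two systems with the same mirror system. Finally, linear filtering with Laplacian noise cannot give these guarantees, and for autoregressive order $p\ge2$ the sample size they require is $\varepsilon^{-\Theta(p)}$.

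## I. Introduction

ARX models are a basic tool in control and econometrics, and their identification does not require stability. Least squares, for example, is strongly consistent for every scalar autoregression, including those with unit or explosive roots [2]. In many applications the inputs and the output belong to different participants, such as banks and a regulator, who cannot disclose their records. Differential privacy [3] is the standard way to limit disclosure, but dynamics make it difficult. A change in one input affects all later outputs, and the size of this effect depends on the parameter that is to be estimated.

Existing methods choose the noise according to a bound on this effect. In [4] the bound is the incremental gain of a known system. Horizon-independent guarantees were obtained in [5] for asymptotically stable systems, where it was noted that they can fail for unstable ones. Growing perturbations were allowed in [6], with noise proportional to a known growth bound. Private spectral estimation [7], [8] treats stationary series and protects each observation with the others held fixed. Private identification from binary observations was studied in [9].

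The closest work is that of Tan, Wang and Zhang [1], whose model and privacy notion we use. They add Laplacian noise to all signals and apply recursive least squares. Their algorithm is private for asymptotically stable systems, with noise levels computed from the decay rate and the gains of the unknown system, and its estimate is biased in general. They proved that stability is necessary for the privacy of that algorithm, and asked how to remove the bias while protecting every participant. This leaves a basic question: which systems can be identified privately by *any* algorithm?

We answer this question. Our contributions are the following.

- One algorithm is private for stable, marginally stable and explosive systems simultaneously, with no information about the poles (Theorem 1).
- Its estimate converges almost surely to the mirror system, which is the true system unless an uncontrollable mode is explosive (Theorem 2). Its fixed-horizon error is of order $n^{-1/2}$ if no uncontrollable mode has modulus one (Theorem 3).
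- No private algorithm can identify more than the mirror system, even with a trusted data center (Theorem 4). Thus the exact condition is a form of stabilizability (Corollary 1).
- Mechanisms whose privacy loss is proportional to the perturbation cannot achieve this (Theorem 5). A sample size of order at least $\varepsilon^{-p/2}$ is unavoidable, even if privacy is required only for all stable systems (Theorem 6).

The main idea is to bound the *rank* of a propagated change instead of its size. Several known tools are used: the Page matrix [10], the exponential mechanism [11], scores that measure how much of the data must be discarded [12], [13], bias compensation [14], and the reflection of autoregressive roots [15, Ch. 4].

Section II formulates the problem. Section III contains the algorithm and all proofs. Section IV works out two examples, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ the $\ell_1$ norm and $\|\cdot\|_{\rm F}$ the Frobenius norm. A sequence $f$ is identified with the formal series $\sum_kf_kz^k$, so $z$ is the backward shift. Norms and inner products of series and Laurent polynomials are those of their coefficients. In particular, $\|fg\|\le\|f\|_1\|g\|$. $\Pi_L\cong\mathbb R^L$ is the space of real polynomials of degree less than $L$. $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$.

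## II. Problem formulation

We study the MP-ARX system

$$A(z)y_k=\sum_{i=1}^mB_i(z)u_{i,k}+w_k,\qquad k\ge1,\tag{1}$$

$$A(z)=1-a_1z-\dots-a_pz^p,\qquad B_i(z)=b_{i,1}z+\dots+b_{i,q_i}z^{q_i},$$

where $y_k=w_k=0$ for $k\le0$ and $u_{i,k}=0$ for $k<0$. The integers $m,p,q_i\ge1$ are known. The unknown coefficients form $\theta\in\mathbb R^d$, $d=p+\sum_iq_i$. Put $q=\max\{p,q_1,\dots,q_m\}$ and $B=(B_1,\dots,B_m)$.

Participant $\mathcal P_0$ holds $y$ and Participant $\mathcal P_i$ holds $u_i$. A pair of sequences $(u,y)$ is called a *record*. An *algorithm* is a Markov kernel from records to transcripts of messages. It is causal: the law of the transcript up to time $n$ depends only on the record up to time $n$. Estimates are functions of the transcript.

Fix $\delta>0$. The next two definitions restate the privacy notion established in [1, Theorems 1 and 2].

**Definition 1 (Adjacency).** Let $h=y'-y$. The records $(u,y)$ and $(u',y')$ are $\delta$-adjacent at $\theta$

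- for $\mathcal P_0$, if $u'=u$ and, for some $T$, $\sum_{k\le T}|h_k|\le\delta$ and $A(z)h_k=0$ for all $k>T$;
- for $\mathcal P_i$, $i\ge1$, if the inputs differ only in finitely many entries of $u_i$, $\|u_i'-u_i\|_1\le\delta$, and $Ah=B_i(u_i'-u_i)$.

**Definition 2 (Differential privacy).** An algorithm is $\varepsilon$-differentially private at $\theta$ for a participant if

$$\mathbb P(O\mid u,y)\le e^{\varepsilon}\,\mathbb P(O\mid u',y')\tag{2}$$

for all transcript events $O$ and all records that are $\delta$-adjacent at $\theta$ for that participant.

By the monotone class theorem, an inequality of the form (2) holds for all events once it holds for all finite-time events.

**Remark 1.** Inequality (2) holds for every noise sequence and all values of the other inputs. The attacker may therefore know these, read all messages, and collude with the data center and the other input holders. As in [1], it does not collude with $\mathcal P_0$, since $y$ would then reveal $u_i$ through (1).

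For a known $\beta>0$, let

$$\Theta=\{\theta\in\mathbb R^d:\ \|B_i\|\le\beta,\ i=1,\dots,m\}.$$

There is no restriction on $A$. Remark 6 shows that the bound on $B$ cannot be dropped.

Let $F$ be the greatest common divisor of $A,B_1,\dots,B_m$, normalized by $F(0)=1$, and write $F=\prod_l(1-\lambda_lz)$. The $\lambda_l$ are the *uncontrollable modes*. Let $F^\circ$ be obtained by replacing each $\lambda_l$ with $|\lambda_l|>1$ by $1/\bar\lambda_l$, and let $\mu=\prod_l\max\{1,|\lambda_l|\}$. Then $F^\circ$ is real, has no zero in $|z|<1$, and satisfies

$$|F^\circ(z)|=|F(z)|/\mu,\qquad|z|=1.\tag{3}$$

**Definition 3 (Mirror system).** The mirror system $\theta^\circ$ of $\theta$ is given by $A^\circ=AF^\circ/F$ and $B_i^\circ=B_iF^\circ/F$. We call $\theta$ *weakly stabilizable* if all $|\lambda_l|\le1$, that is, if $\theta^\circ=\theta$.

Every stabilizable system and every system without explosive poles is weakly stabilizable. So is every mirror system. By (3) and Parseval's identity, $\theta\in\Theta$ implies $\theta^\circ\in\Theta$.

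## III. Main result

### A. Algorithm

Let $0<\varepsilon\le1$. At time $k$, each $\mathcal P_i$, $i\ge1$, publishes

$$\bar u_{i,k}=u_{i,k}+\xi_{i,k},\qquad\xi_{i,k}\sim\mathrm{Lap}(2\delta/\varepsilon).\tag{4}$$

Write $v=8\delta^2/\varepsilon^2$ for the variance of $\xi_{i,k}$. All randomization uses fresh independent randomness. Participant $\mathcal P_0$ sends messages only at times $n=2^j$, $j\ge1$, as follows.

Let $\mathcal L_n$ be the set of powers of two in $[4q,n^{1/4}]$. For $L\in\mathcal L_n$ and a sequence $f$, define the $(n/L)\times L$ Page matrix

$$H(f)_{r,t}=\sqrt{L/n}\,f_{rL-t},\qquad1\le r\le n/L,\quad0\le t<L.$$

For $x\in\Pi_L$, the $r$th entry of $H(f)x$ is $\sqrt{L/n}\,(xf)_{rL}$. Hence, for any polynomial $P$,

$$H(f)(Pg)=H(Pf)g\qquad\text{if }g,\,Pg\in\Pi_L.\tag{5}$$

For a vector sequence, place the matrices of its components side by side. Put $Y=H(y)$, $U=H(u)$ and $\bar U=H(\bar u)$.

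A *candidate* $\vartheta=(\tilde\theta,\rho)\in\mathbb R^d\times[0,\infty)$ consists of a system $(\tilde A,\tilde B)$ and a noise variance $\rho$. For $x\in\Pi_{L-q}$ define

$$Ex=Y(\tilde Ax)-\bar U(\tilde Bx),\qquad Mx=\bar U^TEx+v\tilde Bx,$$

$$G(x)=\|x\|^2+\|Ex\|^2,\qquad\Sigma(x)=(1+\rho)\|x\|^2+v\|\tilde Bx\|^2.$$

Let $\Delta=\delta\max\{1,\beta\}$ and $\tau=\Delta\|\tilde A\|_1(2L)^{2p+2}/\sqrt n$. For an integer $s\ge0$, consider

$$\|Mx\|\le s\tau(1+\|\bar U\|)\|x\|,\qquad G(x)\le e^{2s\tau}\Sigma(x),\qquad\Sigma(x)\le e^{2s\tau}G(x).\tag{6}$$

The *score* $S_n(\vartheta)$ is the least $s$ such that, for every $L\in\mathcal L_n$, each inequality in (6) holds on some subspace of $\Pi_{L-q}$ of codimension at most $(p+2)s$. It is finite because the zero subspace is allowed, and the defining property persists for larger $s$.

Participant $\mathcal P_0$ draws $\hat\vartheta_n=(\hat\theta_n,\hat\rho_n)$ from the grid

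$$\mathcal G_n=\{\vartheta\in n^{-1/2}\mathbb Z^{d+1}:\ \|\vartheta\|\le j,\ \rho\ge0\}$$

with probability proportional to $e^{-J_n(\vartheta)}$, where

$$J_n(\vartheta)=\tfrac12\eta_nS_n(\vartheta)+j^2\rho/\varepsilon,\tag{7}$$

and publishes it. The *online version* draws at every $n=2^j$ with $\eta_n=\varepsilon/(4j^2)$, and sets $\theta_k=\hat\theta_n$ for $n\le k<2n$. The *fixed-horizon version* draws once, at a prescribed $n=2^j$, with $\eta_n=\varepsilon/2$.

**Remark 2.** After compensation for the noise (4), the inequalities (6) say that the residual is uncorrelated with the inputs and is white. The score allows them to fail, by any amount, in a few directions. The second term of (7) does not depend on the data. It will select the mirror system among the candidates that fit.

**Remark 3.** Each condition in the score says that an explicit symmetric matrix has at most $(p+2)s$ positive eigenvalues. The score is therefore measurable. For fixed orders, a draw takes polynomially many exact real operations in $n$.

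### B. Privacy analysis

We begin with two facts on multiplication by a polynomial. Their constants do not depend on the location of its zeros.

**Lemma 1.** Let $P$ be a real polynomial of degree at most $k$, where $k\ge1$.

i. $\|P\|\,\|x\|\le(2L)^k\|Px\|$ for all $x\in\Pi_{L-k}$.

ii. Every subspace $V\subset\Pi_L$ with $\dim V\ge L/2$ contains a unit vector $x$ with $\|P\|\le2(4k)^k\|Px\|$.

**Proof.** Over $\mathbb C$, write $P=\chi\prod_{l=1}^k(\alpha_l+\alpha_l'z)$ with $\max\{|\alpha_l|,|\alpha_l'|\}=1$. Then $\|P\|\le2^k|\chi|$.

i) Let $g=(\alpha+\alpha'z)x$, where $x$ is complex of degree at most $L-2$. If $|\alpha'|\le|\alpha|=1$, the first $L$ coefficients of $1/(\alpha+\alpha'z)$ have modulus at most one, so $\|x\|\le L\|g\|$. If $|\alpha|\le|\alpha'|=1$, reversing the coefficients gives the same bound. Apply this bound $k$ times.

ii) On the unit circle, each factor has modulus $|1-re^{\mathrm i\psi}|$, where $0\le r\le1$ and $\psi$ is a shifted angle. This is at least $\sin(\pi/(4k))\ge1/(2k)$ outside the arc $|\psi|<\pi/(4k)$. Hence $|P|\ge(4k)^{-k}\|P\|$ outside a set of normalized measure at most $1/4$.

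Let $x_1,\dots,x_N$ be an orthonormal basis of $V$. On the circle, $\sum_l|x_l|^2$ has mean $N$ and, by Bessel's inequality, is at most $L$. Therefore

$$\sum_l\|Px_l\|^2\ge(4k)^{-2k}\|P\|^2(N-L/4)\ge\tfrac N2(4k)^{-2k}\|P\|^2,$$

and one of the $x_l$ has the required property. ∎

**Lemma 2.** Let $A\ne0$ be any real polynomial of degree at most $p$. Suppose that $Ah=e+e'$, where $\|e\|\le\Delta\|A\|$ and $e'$ is supported on at most $q$ consecutive instants. Then, for all $\bar u$, $n$ and $\vartheta$, replacing $y$ by $y+h$ changes $S_n(\vartheta)$ by at most one.

**Proof.** Fix $L\in\mathcal L_n$. The matrix $H(e')$ has at most two nonzero rows, so

$$W=\{Ag:\ g\in\Pi_{L-p},\ H(e')g=0\}$$

has codimension at most $p+2$ in $\Pi_L$. Hence $V_0=\{x\in\Pi_{L-q}:\tilde Ax\in W\}$ has codimension at most $p+2$ in $\Pi_{L-q}$.

Let $E',M',G'$ be computed from $y+h$. For $x\in V_0$, write $\tilde Ax=Ag$ as above. By (5), $(E'-E)x=H(h)(Ag)=H(e)g$. Lemma 1(i) now gives

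$$\|(E'-E)x\|\le\sqrt{L/n}\,\Delta\|A\|\,\|g\|\le\sqrt{L/n}\,\Delta(2L)^p\|\tilde Ax\|\le\tau\|x\|.$$

Thus, on $V_0$,

$$\|M'x\|\le\|Mx\|+\tau\|\bar U\|\,\|x\|,\qquad\big|\sqrt{G'(x)}-\sqrt{G(x)}\big|\le\tau\|x\|.$$

Since $G(x),G'(x)\ge\|x\|^2$, the second bound implies $e^{-2\tau}G(x)\le G'(x)\le e^{2\tau}G(x)$.

Consequently, if an inequality of (6) holds for $y$ at level $s$ on $V$, then it holds for $y+h$ at level $s+1$ on $V\cap V_0$. The score thus increases by at most one. Applying this to $-h$ completes the proof. ∎

**Theorem 1 (Differential privacy for arbitrary poles).** Both versions of Algorithm (4)–(7) are $\varepsilon$-differentially private for every participant at every $\theta\in\Theta$.

Moreover, for every $\theta\in\mathbb R^d$, (2) holds when one input sample is changed by at most $\delta$, or one $w_k$ is changed by any amount, and the output responds according to (1).

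**Proof.** We check the hypothesis of Lemma 2 for $h=y'-y$.

- For $\mathcal P_0$, $Ah$ is a truncation of $A\sum_{k\le T}h_kz^k$. Hence $\|Ah\|\le\delta\|A\|$.
- For $\mathcal P_i$, $\|Ah\|\le\delta\|B_i\|\le\Delta\|A\|$, because $\|A\|\ge1$.
- In the two additional cases, $Ah$ is supported on at most $q$ consecutive instants.

The density of a finite part of the transcript is the density of $\bar u$ times the conditional probabilities of the draws given $\bar u$. The density of $\bar u$ changes by a factor of at most $e^{\varepsilon/2}$. For fixed $\bar u$, Lemma 2 shows that each weight $e^{-J_n}$, and hence their sum, changes by a factor of at most $e^{\eta_n/2}$. The probability of a draw therefore changes by a factor of at most $e^{\eta_n}$. Since $\sum_n\eta_n\le\varepsilon/2$, (2) follows. ∎

**Remark 4.** Theorem 1 covers unstable systems with $w\equiv0$, which is the setting of [1, Theorem 3]. The necessity of stability proved there is thus a property of the particular algorithm.

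### C. Performance analysis

Privacy required no assumption on the signals. For convergence we use the following two.

**Assumption 1.** $\{w_k,\mathscr F_k\}$ is a martingale difference sequence with $\mathbb E[w_k^2|\mathscr F_{k-1}]=\sigma^2>0$ and $\sup_k\mathbb Ew_k^4<\infty$. The constant $\sigma^2$ is unknown.

**Assumption 2.** The inputs are deterministic. There are $\gamma,\Gamma,n_0>0$ such that, for all $n=2^j\ge n_0$,

$$\sum_{k=1}^n\sum_{i=1}^mu_{i,k}^2\le\Gamma n,\qquad U^TU\succeq\gamma I\quad\text{for all }L\in\mathcal L_n.$$

Random inputs independent of the noise are covered by conditioning. For example, i.i.d. input vectors with nonsingular covariance and finite fourth moments satisfy Assumption 2 almost surely. Indeed, $\mathbb E\|U^TU-\mathbb EU^TU\|_{\rm F}^2=O(L^3/n)$, which is summable over $L\in\mathcal L_n$ and $n=2^j$.

In this subsection, $c$ and $C$ are positive constants that may change from line to line. They depend on $\theta$, the orders, $\delta$, $\beta$ and the constants in the assumptions, but not on $n$, $L$, $\varepsilon$ or $\vartheta$. The same applies to the threshold in "large $n$". Put $K=2p+4$.

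**Lemma 3.** Let $X=[H(w),H(\xi)]$ and $\Lambda=\mathrm{diag}(\sigma^2I_L,vI_{mL})$. Under Assumptions 1 and 2, for large $n$ there is a random variable $Z_n\ge1$ with $\mathbb EZ_n^2\le C$ such that

$$\|X^TX-\Lambda\|+\|U^TX\|\le\zeta:=Z_n\varepsilon^{-2}L^2/\sqrt n\qquad\text{for all }L\in\mathcal L_n.$$

**Proof.** Denote the left side by $\ell_L$. Each entry of $X^TX-\Lambda$ is an average of $n/L$ martingale differences, one for each row, with second moments at most $C\varepsilon^{-4}$. Each column of $X$ has centered uncorrelated entries of variance at most $C\varepsilon^{-2}L/n$, and $\|U\|_{\rm F}^2\le\Gamma L$. Bounding both norms by Frobenius norms gives $\mathbb E\ell_L^2\le C\varepsilon^{-4}L^3/n$.

Take $Z_n^2=1+\sum_L\varepsilon^4nL^{-4}\ell_L^2$. The result follows because $\sum_{L\in\mathcal L_n}L^{-1}\le1$. ∎

For a candidate $\vartheta$, put $\kappa=1+\|\vartheta\|$ and

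$$D=\tilde AB-A\tilde B,\qquad\Phi(z)=\sigma^2\tilde A(z)\tilde A(1/z)-\rho A(z)A(1/z),\qquad\Psi(\vartheta)=\|D\|+\|\Phi\|.$$

Here $D$ compares the transfer functions and $\Phi$ compares the noise spectra. Let $\rho^\circ=\sigma^2/\mu^2$ and $\vartheta^\circ=(\theta^\circ,\rho^\circ)$. By (3), $\Psi(\vartheta^\circ)=0$. Let $\vartheta_n$ be a point of $\mathcal G_n$ nearest to $\vartheta^\circ$. For large $n$, $\|\vartheta_n-\vartheta^\circ\|\le C/\sqrt n$.

**Lemma 4.** Under Assumptions 1 and 2, the following hold for large $n$.

i. $S_n(\vartheta_n)\le CZ_n\varepsilon^{-2}$.

ii. $\Psi(\vartheta)\le C\kappa^5\big(S_n(\vartheta)+Z_n\varepsilon^{-2}\big)^K/\sqrt n$ for every candidate $\vartheta$.

**Proof.** We evaluate (6) on multiples of the true $A$, which cancel any growth of $y$. Let $g\in\Pi_{L-2q}$ and $x=Ag$. By (1) and (5),

$$Ex=U(Dg)+Xf,\qquad f=(\tilde Ag,\,-\tilde Bx),$$

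and $\|Dg\|+\|f\|\le C\kappa\|g\|$. Note that $\bar U=U+H(\xi)$, that the lower block of $\Lambda f$ is $-v\tilde Bx$, and that $f^T\Lambda f=\sigma^2\|\tilde Ag\|^2+v\|\tilde Bx\|^2$. Expanding and using Lemma 3, we obtain

$$\|Mx-U^TU(Dg)\|\le C\kappa\zeta\|g\|,\tag{8}$$

$$\big|G(x)-\Sigma(x)-\|U(Dg)\|^2-\langle g,\Phi g\rangle\big|\le C\kappa^2\zeta\|g\|^2.\tag{9}$$

i) At $\vartheta_n$ we have $\kappa\le C$ and $\Psi\le C/\sqrt n$. Also $\|U\|^2\le\Gamma L$. Hence (8) and (9) give $\|Mx\|\le C\zeta\|g\|$ and $|G(x)-\Sigma(x)|\le C\zeta\|g\|^2$.

By Lemma 1(i), $\|g\|\le(2L)^p\|x\|$. For $s=\lceil CZ_n\varepsilon^{-2}\rceil$ with $C\ge q$ large enough, it follows that

$$\|Mx\|\le s\tau\|x\|,\qquad|G(x)-\Sigma(x)|\le s\tau\|x\|^2\le s\tau\min\{G(x),\Sigma(x)\}.$$

Thus, for every $L$, (6) holds on $A\Pi_{L-2q}$, which has codimension $q\le s$.

ii) Put $s=S_n(\vartheta)+\lceil Z_n\varepsilon^{-2}\rceil$ and $t=\kappa^3s^K/\sqrt n$. Since always $\Psi\le C\kappa^2$, it suffices to prove $\Psi\le Ct$ when $t\le c$, for a small constant $c$.

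Let $L$ be the least power of two with $L\ge24(q+2)s$. Since $s^2\le c\sqrt n$, we have $L\in\mathcal L_n$ if $c$ is small. The definitions give

$$v\le Cs,\qquad\kappa^2\zeta\le Ct/s,\qquad\kappa^2s\tau\le Ct/s.$$

In particular $\zeta\le1$ and $s\tau\le1$ if $c$ is small. Moreover $\|U\|^2\le Cs$ and $\|H(\xi)\|^2\le v+\zeta$, so $1+\|\bar U\|\le C\sqrt s$.

By the definition of the score, there is a subspace $V\subset\Pi_{L-2q}$ of codimension at most $3(p+2)s$ such that $x=Ag$ satisfies all of (6) for $g\in V$. For such $g$, Assumption 2 and (8) yield

$$\gamma\|Dg\|\le\|Mx\|+C\kappa\zeta\|g\|\le C(t/\sqrt s)\|g\|.\tag{10}$$

Hence $\|U(Dg)\|^2\le Ct^2\|g\|^2$. Since $\Sigma(x)\le C\kappa^2s\|g\|^2$, we also have

$$|G(x)-\Sigma(x)|\le(e^{2s\tau}-1)\Sigma(x)\le Ct\|g\|^2.$$

Now (9) gives $|\langle g,\Phi g\rangle|\le Ct\|g\|^2$ on $V$. This form is symmetric, so

$$|\langle g',\Phi g\rangle|\le Ct\|g'\|\,\|g\|,\qquad g,g'\in V.$$

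Taking $g'=\Phi g$ shows that $\|\Phi g\|\le Ct\|g\|$ on $V'=\{g\in V:\Phi g\in V\}$.

Multiplication by $\Phi$ maps $V$ into the span of $z^{-p},\dots,z^{L+p-1}$, in which $V$ has codimension at most $2p+2q+3(p+2)s$. Therefore

$$\dim V'\ge L-6q-6(q+2)s\ge L/2.$$

Apply Lemma 1(ii) on $V'$ to $z^p\Phi$ and, using (10), to each component of $D$. This gives $\Psi\le Ct$. ∎

**Lemma 5.** Let $\sigma^2>0$.

i. For each neighborhood of $\vartheta^\circ$ there is $r>0$ such that every candidate with $\Psi(\vartheta)\le r$ and $\rho\le\rho^\circ+r$ lies in it.

ii. If no uncontrollable mode has modulus one, then $\|\vartheta-\vartheta^\circ\|\le C\Psi(\vartheta)$ in a bounded neighborhood $\mathcal N$ of $\vartheta^\circ$.

**Proof.** Write $A=A_*F$ and $B=B_*F$. The polynomial $A_*$ and the components of $B_*$ have no common factor. By Bézout's identity, every polynomial solution of $\tilde AB=A\tilde B$ therefore has the form

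$$(\tilde A,\tilde B)=(A_*\tilde F,B_*\tilde F)\quad\text{for a polynomial }\tilde F.\tag{11}$$

i) The constant coefficient of $\Phi$ is $\sigma^2\|\tilde A\|^2-\rho\|A\|^2$. Bounds on $\Psi$ and $\rho$ thus bound $\tilde A$, and then $\tilde B$ through $A\tilde B=\tilde AB-D$. By compactness, it suffices to show that $\Psi(\vartheta)=0$ and $\rho\le\rho^\circ$ imply $\vartheta=\vartheta^\circ$.

In that case (11) holds with $\tilde F(0)=1$. By $\Phi=0$ and (3), $|\tilde F/F^\circ|^2=\rho/\rho^\circ\le1$ on the unit circle, except possibly at finitely many points. Hence $\tilde F/F^\circ$ has no pole on the circle. It has none inside, and it equals $1$ at $z=0$. The maximum principle gives $\tilde F=F^\circ$, and so $\rho=\rho^\circ$.

ii) It suffices to show that the derivative of the polynomial map $\vartheta\mapsto(D,\Phi)$ is injective at $\vartheta^\circ$. Let $(\dot A,\dot B,\dot\rho)$, with $\dot A(0)=0$, lie in its kernel. By (11), $(\dot A,\dot B)=(A_*\dot F,B_*\dot F)$ with $\dot F(0)=0$. Dividing the derivative of $\Phi$ by $|A^\circ|^2$ gives

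$$2\sigma^2\,\mathrm{Re}(\dot F/F^\circ)=\dot\rho\mu^2,\qquad|z|=1.$$

By hypothesis $\dot F/F^\circ$ is holomorphic on the closed disc, so it is constant. It vanishes at $0$. Thus $\dot F=0$ and $\dot\rho=0$. ∎

**Theorem 2 (Almost sure convergence).** Suppose that Assumptions 1 and 2 hold. For every $\theta\in\mathbb R^d$, the online version satisfies

$$\theta_k\to\theta^\circ\qquad\text{a.s.}$$

In particular, it is strongly consistent for every weakly stabilizable system. If no uncontrollable mode has modulus one, then

$$\|\theta_k-\theta^\circ\|=O\big((\ln k)^{4K}/\sqrt k\big)\qquad\text{a.s.}$$

**Proof.** The estimates (12) and (13) below hold for both versions. Given $y$ and $\bar u$,

$$\mathbb P(\hat\vartheta_n=\vartheta\mid y,\bar u)\le e^{J_n(\vartheta_n)-J_n(\vartheta)}.\tag{12}$$

By (12) and Lemma 3, the event

$$\Omega_n=\{Z_n\le j,\ \ J_n(\hat\vartheta_n)\le J_n(\vartheta_n)+\ln|\mathcal G_n|+j\}$$

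has probability at least $1-C/j^2$. Note that $\ln|\mathcal G_n|\le Cj$.

On $\Omega_n$, Lemma 4(i) and $\eta_n\le\varepsilon$ give $\eta_nS_n(\vartheta_n)\le Cj/\varepsilon$. Hence $J_n(\hat\vartheta_n)\le(j^2\rho^\circ+Cj)/\varepsilon$. Both terms of (7) are nonnegative, so each obeys this bound. Together with Lemma 4(ii), this yields

$$\hat\rho_n\le\rho^\circ+\frac Cj,\qquad\Psi(\hat\vartheta_n)\le\frac{C(1+\|\hat\vartheta_n\|)^5}{\sqrt n}\Big(\frac{j^2}{\varepsilon\eta_n}\Big)^K\qquad\text{on }\Omega_n.\tag{13}$$

For the online version, the Borel–Cantelli lemma shows that $\Omega_n$ occurs for all large $j$ almost surely. Since $\|\hat\vartheta_n\|\le j$, (13) and Lemma 5(i) give $\hat\vartheta_n\to\vartheta^\circ$. The sequence $\hat\vartheta_n$ is then bounded, and the rate follows from (13) and Lemma 5(ii). ∎

At a fixed horizon the logarithms disappear.

**Theorem 3 (Root-$n$ error).** Suppose that Assumptions 1 and 2 hold and that no uncontrollable mode has modulus one. For every $\alpha>0$ there is $C_\alpha$ such that, for all $\varepsilon\in(0,1]$ and all $n=2^j\ge C_\alpha\varepsilon^{-5K}$, the fixed-horizon version satisfies

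$$\mathbb P\big(\|\hat\theta_n-\theta^\circ\|>C_\alpha\varepsilon^{-2K}n^{-1/2}\big)\le\alpha.$$

**Proof.** We take $C_\alpha\ge1$, so that $\varepsilon^{-2K}\le n^{2/5}$. By (13), $\Psi(\hat\vartheta_n)\le Cj^{2K+5}n^{-1/10}$ on $\Omega_n$. Lemma 5(i) then gives $\mathbb P(\hat\vartheta_n\notin\mathcal N)\le\alpha/3$ if $C_\alpha$ is large. Choose $R\ge1$, independent of $n$ and $\varepsilon$, with $\mathbb P(Z_n>R)\le\alpha/3$.

Suppose that $Z_n\le R$. Consider $\vartheta\in\mathcal N\cap\mathcal G_n$ with

$$t:=\sqrt n\,\|\vartheta-\vartheta_n\|\ge t_0\varepsilon^{-2K},\qquad t_0\ge1.$$

Lemmas 4(ii) and 5(ii) give $t\le C(S_n(\vartheta)+R\varepsilon^{-2})^K$. If $t_0$ is large in terms of $R$, this and Lemma 4(i) imply

$$S_n(\vartheta)-S_n(\vartheta_n)\ge ct^{1/K}.$$

Since $t/\sqrt n$ is bounded on $\mathcal N$, the second terms of (7) at $\vartheta$ and $\vartheta_n$ differ by at most

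$$\frac{j^2t}{\varepsilon\sqrt n}\le\frac{Cj^2}{\varepsilon}\Big(\frac t{\sqrt n}\Big)^{1/K}\le Cj^2n^{-1/(10K)}\,\varepsilon t^{1/K}.$$

For large $n$, therefore,

$$J_n(\vartheta)-J_n(\vartheta_n)\ge c\varepsilon t^{1/K}\ge ct^{1/(2K)}.$$

By (12), the conditional probability of drawing any such $\vartheta$ is at most

$$\sum_{\ell\in\mathbb Z^{d+1},\ \|\ell\|\ge t_0}\exp\big(-c\|\ell\|^{1/(2K)}\big).$$

This is below $\alpha/3$ for large $t_0$. Since $\|\vartheta_n-\vartheta^\circ\|\le C/\sqrt n$, the theorem follows. ∎

**Remark 5.** The order $n^{-1/2}$ is optimal in the local minimax sense even without privacy. Under Gaussian noise, changing $b_{1,1}$ by $n^{-1/2}$ changes the law of the first $n$ outputs by a bounded Kullback–Leibler divergence.

The noise-free case is also covered, because (13) does not use $\sigma>0$. Suppose that $w\equiv0$, $F=1$ and $(a_p,b_{1,q_1},\dots,b_{m,q_m})\ne0$. By (11), the affine map $\tilde\theta\mapsto D$ vanishes only at $\theta$. Hence $\|\tilde\theta-\theta\|\le C\Psi(\vartheta)$, and $\theta_k\to\theta$ a.s.

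### D. Necessity of stabilizability

The remaining results concern arbitrary algorithms, including those of a trusted data center, and any finite $\varepsilon>0$. A *step* is a passage to an adjacent record, for a participant and a parameter at which the algorithm is $\varepsilon$-differentially private.

**Lemma 6.**

i. If two records are joined by $N$ steps, their transcript laws agree within a factor $e^{N\varepsilon}$ and have total variation distance at most $N\varepsilon$.

ii. Suppose that the algorithm is private for $\mathcal P_0$ at $\theta$. If $g$ is a polynomial with $g(0)=0$, then $(u,y)$ and $(u,y+g/A)$ are joined by finitely many steps.

**Proof.** By (2), one step changes a probability by a factor of at most $e^\varepsilon$, and hence by at most $1-e^{-\varepsilon}\le\varepsilon$. This gives (i). For (ii), adding $bz^T/A$ to $y$ is one step whenever $T\ge1$ and $|b|\le\delta$. ∎

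**Theorem 4 (Systems with the same mirror are indistinguishable).** Let $\theta\ne\theta'$ have the same mirror system, and let $\mu,\mu'$ be their constants in (3). Fix any inputs, and drive the systems by i.i.d. $N(0,\mu^2)$ and $N(0,\mu'^2)$ noise, respectively.

If an algorithm is $\varepsilon$-differentially private for $\mathcal P_0$ at $\theta$ and at $\theta'$, then the two laws of its infinite transcript have the same null sets. Consequently, its estimates cannot converge in probability to the true parameter in both cases.

**Proof.** By Definition 3 and (3), $B'/A'=B/A$, and $|A'/A|=\mu'/\mu$ on the unit circle. Write $A'/A=Q'/Q$ in lowest terms, with $Q(0)=Q'(0)=1$. This function has no pole on the circle, so it has an absolutely summable real Laurent expansion there.

Let $\{\tilde w_k\}_{k\in\mathbb Z}$ be i.i.d. $N(0,\mu^2)$, and let $\tilde w'$ be its image under this two-sided filter. The filter has constant modulus, so $\tilde w'$ is i.i.d. $N(0,\mu'^2)$. Also $Q\tilde w'=Q'\tilde w$. Drive the two systems by the restrictions $w,w'$ of these sequences to $k\ge1$.

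The series $g=Qw'-Q'w$ vanishes for $k\le0$ and for $k>p$. It is thus a random polynomial with $g(0)=0$. Choose polynomials $R,R'$ with $RQ'+R'Q=1$. Since $AQ'=A'Q$,

$$y'-y=\frac{w'}{A'}-\frac wA=\frac g{AQ'}=\frac{gR}A+\frac{gR'}{A'}.$$

By Lemma 6, for every outcome of $\tilde w$, the laws $\mathbb P(\cdot\mid u,y)$ and $\mathbb P(\cdot\mid u,y')$ have the same null sets. The same holds for their averages over $\tilde w$.

If the estimates were consistent in both cases, a subsequence would converge almost surely in both cases. The event that this subsequence converges to $\theta$ would have probability one under the first law and zero under the second, a contradiction. ∎

Fix inputs satisfying Assumption 2. Call a set $\Theta'\subset\Theta$ *privately identifiable* if some algorithm, at every $\theta\in\Theta'$, is $\varepsilon$-differentially private for all participants and is consistent for all noises satisfying Assumption 1.

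**Corollary 1.**

i. Two distinct systems in $\Theta$ form a privately identifiable set if and only if their mirror systems differ.

ii. The weakly stabilizable systems in $\Theta$ form a privately identifiable set, and no subset of $\Theta$ that properly contains this set is privately identifiable.

**Proof.** The positive statements follow from Theorems 1 and 2, applied with $\min\{\varepsilon,1\}$. In (i), output the system whose mirror is nearer to $\theta_k$. The negative statements follow from Theorem 4. In (ii), a larger set contains some $\theta\ne\theta^\circ$ together with $\theta^\circ$, and these have the same mirror system. ∎

**Remark 6.** Lemma 6 also explains two of our hypotheses.

First, the bound on $B$ cannot be dropped. With $A=1$, $B_1=bz$ and $b$ large, one step adds any finitely supported sequence to $y$. A second step, at $\theta=0$, restores $u_1$. By causality, privacy on all of $\mathbb R^d$ would force the transcript laws of any two outputs to agree within $e^{2\varepsilon}$.

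Second, for $p\ge2$, excitation of a fixed finite order cannot replace Assumption 2. Suppose that the inputs are finite sums of sinusoids, and that two systems share the noise and a stable $A$. By partial fractions, their outputs differ by a finite sum of terms $g_l/A_l$ with $g_l(0)=0$, $A_l(0)=1$ and $\deg A_l\le p$. No algorithm that is private on $\Theta$ can separate them consistently.

### E. The cost of not knowing the poles

Call an $\varepsilon$-differentially private algorithm *proportional* if it is $t\varepsilon$-differentially private under $t\delta$-adjacency for all $t\in(0,1]$. A private algorithm that adds independent Laplacian noises to linear functionals of the record is proportional, because its privacy loss is homogeneous in the perturbation. This includes the mechanism of [1] and its filtered or time-varying variants.

**Theorem 5 (Failure of proportional algorithms).** Let $p\ge2$, and let an algorithm be private and proportional for $\mathcal P_0$ at every $\theta\in\Theta$. Then the transcript laws of $(u,y)$ and $(u,y+h)$ agree within the factor

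$$\exp\Big(\frac{6\varepsilon}\delta\sum_{k\ge1}2^{-k}|h_k|\Big).$$

Under Assumptions 1 and 2, such an algorithm cannot be consistent at two different asymptotically stable systems.

**Proof.** Fix $n$ and put $\omega_l=2\pi l/n$. Discrete Fourier inversion of $2^{-k}h_k$ gives, for $1\le k\le n$,

$$h_k=\sum_{l=1}^nh^{(l)}_k,\qquad h_k^{(l)}=2^k\,\mathrm{Re}(\chi_le^{\mathrm i\omega_lk}),\qquad\sum_l|\chi_l|\le\sum_{k\ge1}2^{-k}|h_k|.$$

Define $h^{(l)}_k$ by the same formula for all $k\ge1$. For $k>2$ it is annihilated by $1-4z\cos\omega_l+4z^2$, and $|h_1^{(l)}|+|h_2^{(l)}|\le6|\chi_l|$. By proportionality, adding $h^{(l)}$ in sufficiently small equal parts changes the law by a factor of at most $\exp(6\varepsilon|\chi_l|/\delta)$. Causality gives the stated bound for events up to time $n$, and $n$ is arbitrary.

For two stable systems, the outputs grow at most polynomially almost surely, so the bound is finite almost surely. We conclude as in Theorem 4. ∎

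The exponent of $1/\varepsilon$ in the sample size of Theorem 3 grows linearly with $p$. This growth is unavoidable.

**Theorem 6 (Sample size).** Let $p\ge2$, and let an algorithm be $\varepsilon$-differentially private for $\mathcal P_1$ at every asymptotically stable system in $\Theta$. Drive two asymptotically stable systems by independent standard Gaussian inputs and noise. Then their transcript laws up to time $n$ have total variation distance at most $C\varepsilon n^{2/p}$. Here $C$ depends only on the two systems, the orders, $\delta$ and $\beta$.

**Proof.** Use the same inputs and noise for both systems, and let $h\in\mathbb R^n$ be the difference of their first $n$ outputs. Stability gives $\mathbb Ehh^T\preceq CI$. Put $\nu=\lfloor p/2\rfloor$ and $s=\lceil n^{2/(2\nu+1)}\rceil\le n$.

Partition $[0,\pi]$ into $s$ intervals of equal length, and choose $\omega_l$ in the $l$th. Let $h^{(l)}$ be the orthogonal projection of $h$ onto the discrete Fourier modes $\omega\in(-\pi,\pi]$ with $|\omega|$ in that interval. There are at most $3n/s$ such modes, so $\mathbb E(h_k^{(l)})^2\le C/s$ for each $k$.

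The polynomial

$$A_l(z)=(1-2rz\cos\omega_l+r^2z^2)^\nu,\qquad r=1-1/s,$$

is stable, and its modulus at these modes is at most $Cs^{-\nu}$. The cyclic convolution of $A_l$ and $h^{(l)}$ therefore has norm at most $Cs^{-\nu}\|h^{(l)}\|$.

Let $e^{(l)}$ be the restriction of the ordinary product $A_lh^{(l)}$ to $[1,n]$. It differs from the cyclic convolution only in its first $2\nu$ entries, by combinations of at most $2\nu$ entries of $h^{(l)}$ with bounded coefficients. Hence

$$\mathbb E\|e^{(l)}\|_1\le C\sqrt n\,s^{-\nu}\sqrt{n/s}+C\le C.$$

Consider the system with $A=A_l$, $B_1=\beta z$ and all other $B_i=0$. At this system, add $e^{(l)}/(\beta z)$ to $u_1$ in $\lceil\|e^{(l)}\|_1/(\beta\delta)\rceil$ steps. This adds $h^{(l)}$ to the first $n$ outputs. The same number of steps at $\theta=0$ restores $u_1$ and leaves $y$ unchanged.

Doing this for all $l$ turns the first record into one that agrees with the second up to time $n$. The expected number of steps is at most $Cs\le2Cn^{2/p}$. Lemma 6(i), causality and averaging complete the proof. ∎

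**Remark 7.** For these Gaussian signals and $p\ge2$, Theorems 3 and 6 place the sample size needed to separate two stable systems between $c\varepsilon^{-p/2}$ and $C\varepsilon^{-10p-20}$. The lower bound needs privacy only at stable systems, whereas the upper bound provides it for all poles.

## IV. Examples

**Example 1.** Let $y_k=2y_{k-1}+bu_{k-1}+w_k$, with i.i.d. $N(0,1)$ noise, $|b|\le\beta$, and an input satisfying Assumption 2. If $b\ne0$, a change in one input sample doubles at every instant. Nevertheless, the algorithm is private and estimates $(2,b)$ with error of order $n^{-1/2}$.

If $b=0$, put $x_k=-\sum_{t>k}2^{k-t}w_t$. Then $y_k=x_k-2^kx_0$. The Gaussian sequence $x$ has covariance $2^{-|l|}/3$ at lag $l$. Hence $y_k'=x_k-2^{-k}x_0$ follows the system with pole $1/2$ and noise variance $1/4$. The difference $x_0(2^k-2^{-k})$ takes at most $\lceil2|x_0|/\delta\rceil+\lceil|x_0|/(2\delta)\rceil$ steps, however long the record is. Least squares on the raw data separates these two systems [2], but no private algorithm does so consistently.

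**Example 2.** Consider three participants and

$$A=(1-z)(1-2z),\qquad B_1=z-2z^2,\qquad B_2=z+bz^2.$$

For $b\ne-2$ we have $F=1$. Both the unit root and the explosive root are identified, although $\mathcal P_1$ alone cannot excite the latter. For $b=-2$ the mode $2$ is uncontrollable, and the estimate converges to

$$A^\circ=(1-z)(1-z/2),\qquad B_1^\circ=B_2^\circ=z-z^2/2.$$

Thus $\theta\mapsto\theta^\circ$ is discontinuous, and the convergence in Theorems 2 and 3 is not uniform over $\Theta$. The privacy guarantee is uniform.

## V. Conclusions

What can be identified about an MP-ARX system under differential privacy, with unknown noise variance, is exactly its mirror system. One algorithm achieves this without knowledge of the poles, and it is strongly consistent for all weakly stabilizable systems while protecting every participant.

Three limitations remain. The algorithm runs online, but it is not a recursion of fixed dimension. Its convergence analysis requires open-loop inputs with excitation of growing order, and noise with constant variance and bounded fourth moments. The exponents of $1/\varepsilon$ and $\ln k$ have not been optimized, and the exact exponent in Remark 7 is open.
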